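# Nearly Instance-Optimal Confidence Intervals for Top-k Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A top-k query on sampled data asks how much of the total weight belongs to the $k$ heaviest items. The sample overstates this weight by an amount that depends on the unknown distribution. Cohen, Grossaug and Kaplan gave three methods for enclosing the true value in a confidence interval, and found that none of them is best on every dataset.

We construct one interval that competes with all methods on all distributions. It uses the given $s$ records and a pilot sample whose size is any fixed fraction of $s$. With probability $1-\delta$ it contains the top-k weight and is *contained in* the interval of any given method that ignores item names and errs with probability at most $\exp(-C\ln^2 s\,\ln(s/\delta))$. The constant $C$ depends only on the pilot fraction. Consequently its sample size is optimal among such methods on every distribution, up to a polylogarithmic factor. A variant is computed by convex programming.

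We also disprove the conjecture of the same authors that their Naive bound applies to the weight of the sampled top-k set. We prove their corresponding conjecture for 2-fold cross validation, with $2\delta$ in place of $\delta$.

## 1 Introduction

A network operator who keeps only a sample of the packets may want to know what share of the traffic goes to the 100 busiest destinations. The share of the 100 destinations that lead in the sample tends to be too large, since some of them lead by luck. The excess is small when the true leaders stand well apart from the other items, and large when many items are nearly tied.

Cohen, Grossaug and Kaplan [CGK08] obtained rigorous confidence intervals for this problem. Their Naive interval uses one statistic, the sampled top-k weight, and their central lemma identifies the distributions that inflate it most. Their cumulative upper bound (CUB) and cross validation methods use more of the sample and are often tighter. This leaves the question of how tight an interval can be on a given distribution, and whether one method comes close to that limit on all distributions.

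**Overview of our contributions.** We compare against all *symmetric* methods, those that do not use the names of the items. They include the three methods of [CGK08], with ties broken at random. They also include methods designed with full knowledge of the true list of weights.

- **The Summary interval.** A pilot sample locates the items that compete for the $k$th place. We compress their counts in the main sample into polylogarithmically many integers and invert this statistic. With high probability, the resulting interval lies inside that of any given symmetric method run at a higher confidence level (Theorem 5). The guarantee does not depend on $k$ or on the number of items.
- **Computation.** Polynomially many convex programs give the same guarantee up to a prescribed numerical tolerance (Theorem 9).
- **Asymptotics.** If some symmetric method reaches length $\epsilon$ on a distribution, the Summary interval does so with a polylogarithmic factor more records (Corollary 10). On $2k$ items of equal weight its length is $\tilde O(k^{1/4}/\sqrt s)$, where $\tilde O$ hides logarithmic factors. All three methods of [CGK08] give $\Omega(k^{1/2}/\sqrt s)$ there (Corollary 11).
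- **The top-k set.** Conjecture 11 of [CGK08] is false for every $k\ge2$, and their Conjecture 13 holds with error probability $2\delta$ (Section 5).

**Relation to previous work.** Later work concentrated on worst-case guarantees. Estimators of the sorted distribution [VV11, HJW18] and of Lipschitz functionals [HO19] have error of order $\sqrt{n/(s\ln n)}$ on $n$ items, when $\ln s$ and $\ln n$ are comparable. For $k=1$ the problem is min-entropy estimation, for which tight bounds appear in [AK26, Wan26]. Testing whether the top-k weight equals 1 is studied in [FH25]. Blocki and Liu [BL23] derive confidence bounds on the top-k weight from linear programs. We know of no earlier interval for this problem with an optimality guarantee on every distribution.

The closest results concern profile maximum likelihood. Acharya et al. [ADOS17] count the possible multisets of frequencies to show that one point estimator competes with all others. Their argument multiplies the error probability by $\exp(O(\sqrt s))$. Han and Shiragur [HS21] reduce the exponent to essentially $s^{1/3}$. Charikar, Shiragur and Sidford [CSS19b] first use part of the sample to isolate the difficult items, and then pay a factor $s$ for each count value those items can take. We use both the counting argument and this localization.

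For top-k queries, however, the number of relevant count values can be a power of $s$. Our main step is to show that polylogarithmically many moments of the counts are nearly sufficient even then. It builds on the approximation of permanents of low nonnegative rank by Anari et al. [ACSS21], and on a Gaussian argument used by Han and Niles-Weed [HN24]. The convex relaxation in Section 4.1 is of the kind introduced in [CSS19a, ACSS21].

## 2 Preliminaries

### 2.1 Top-k problem definition

Items are positive integers. A distribution $p$ has finite support, whose size is unknown and unbounded. We write $p_i$ and $p(A)$ for the weights of an item and of a set. For a vector $y$, let $W_k(y)$ be the sum of its $k$ largest entries. Our target is the *top-k weight* $W_k(p)$.

A sample $S$ is a sequence of independent records drawn from $p$, and $w(S,A)$ is the fraction of them that fall in $A$. The *sampled top-k set* $T_k(S)$ consists of the $k$ most frequent items, or of all observed items if there are fewer than $k$. Put $\hat f=w(S,T_k(S))$. The *profile* of $S$ is the multiset of its nonzero item counts.

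### 2.2 Confidence bounds

A *$(1-\delta)$-confidence interval* is a possibly randomized map $J$ from samples to nonempty closed intervals such that $\Pr_p\{W_k(p)\in J\}\ge1-\delta$ for every $p$. It is *symmetric* if renaming the items does not change the law of its output. Given the counts, all orders of the records are equally likely. Hence the conditional law of a symmetric interval given the counts depends only on the profile.

As in [CGK08], $L(\hat p,s,\delta)$ and $U(\hat p,s,\delta)$ denote the exact binomial lower and upper bounds for a proportion. The Naive lower bound $L_k(f,s,\delta)$ is the infimum of $W_k(q)$ over distributions $q$ with $\Pr_q\{\hat f\ge f\}\ge\delta$. All three methods of [CGK08] use $U(\hat f,s,\delta/2)$, which is at least $\hat f$, as the upper endpoint.

**Lemma 1.** *Let $S$ have $m$ records and let $r>0$. For a fixed set $A$,*
$$\Pr\{|\sqrt{w(S,A)}-\sqrt{p(A)}|>r\}\le2e^{-mr^2}.$$
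*Moreover, $|\sqrt{w(S,i)}-\sqrt{p_i}|\le r$ for all items $i$, except with probability at most $(16/r^2+2)e^{-mr^2/4}$.*

*Proof.* The first claim is the Chernoff bound, since the relative entropy between coins of biases $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$.

For the second, pack the items of weight at most $r^2/8$ into cells of weight at most $r^2/4$, all but one heavier than $r^2/8$. Give every other item its own cell. There are at most $8/r^2+1$ cells, and we apply the first claim to each with $r/2$ in place of $r$. For an item in a packed cell, both square roots then lie in $[0,r]$. □

## 3 Basic bounds for permanents

The probability that $N$ items of weights $y_1,\dots,y_N$ receive the counts $x_1,\dots,x_N$ in some order is proportional to the permanent $\operatorname{per}(y_i^{x_j})$. We show that such a permanent is roughly determined by a few moments of the counts.

The *capacity* of a positive $N\times N$ matrix $A$ is
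$$\operatorname{cap}A=\inf\Big\{\prod_j\sum_i\lambda_iA_{ij}\;:\;\lambda_i>0,\ \prod_i\lambda_i=1\Big\}.$$
We use two classical theorems. A positive matrix can be made doubly stochastic by scaling its rows and columns [Sin64]. A doubly stochastic matrix has permanent at least $N!/N^N$ [Ego81, Fal81].

**Lemma 2.** *For a positive matrix $A$,*
$$\ln\operatorname{cap}A=\max_P\sum_{i,j}P_{ij}\ln(A_{ij}/P_{ij}),\tag{1}$$
*where $P$ ranges over doubly stochastic matrices. If $A$ has rank at most $\rho$, then*
$$1\le\frac{N^N}{N!}\cdot\frac{\operatorname{per}A}{\operatorname{cap}A}\le(N+1)^{\rho}.$$

*Proof.* Both claims are invariant under scaling rows and columns, so assume that $A$ is doubly stochastic. Then $\sum_i\lambda_iA_{ij}\ge\prod_i\lambda_i^{A_{ij}}$, with equality at $\lambda=1$, so $\operatorname{cap}A=1$. The maximum in (1) is 0 because relative entropy is nonnegative. The lower bound on the permanent is the theorem quoted above.

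The singular values of $A$ are at most 1. We can therefore write $A_{ij}=a_i\cdot b_j$ with vectors in $\mathbb R^\rho$ such that $\sum_ia_ia_i^{\mathsf T}\preceq I$ and $\sum_jb_jb_j^{\mathsf T}\preceq I$. For a standard complex Gaussian $g\in\mathbb C^\rho$, Wick's formula gives
$$\operatorname{per}A=E\prod_i(a_i\cdot g)\prod_j\overline{(b_j\cdot g)}.$$
By the arithmetic-geometric mean inequality, each of the two products has modulus at most $(\|g\|^2/N)^{N/2}$. Finally, $E\|g\|^{2N}=N!\binom{N+\rho-1}{\rho-1}\le N!\,(N+1)^\rho$. □

For the rest of this section fix $B\ge1$ and $\mu_1,\dots,\mu_N\in[-B,B]$. For $z\in[-1,1]^N$, let $A(z)$ be the matrix with entries $e^{\mu_iz_j}$.

**Lemma 3.** *$\ln\operatorname{per}A(z)=\ln\operatorname{cap}A(z)+\ln(N!/N^N)+O\big((B+\ln N)\ln(N+1)\big)$.*

*Proof.* Replace the exponential by the first $\rho=\lceil8B+\ln N\rceil$ terms of its Taylor series. The relative error in each entry is at most
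$$e^B(eB/\rho)^\rho\le e^{B-\rho}\le1/(2N).$$
Permanent and capacity are monotone in the entries and homogeneous of degree $N$, so each changes by a factor between $1/2$ and $2$. The new matrix is positive and has rank at most $\rho$. Apply Lemma 2. □

Let $C_m$ be the Chebyshev polynomial defined by $C_m(\cos\varphi)=\cos m\varphi$.

**Lemma 4.** *Let $d\ge2B\ln(NB)$ be an integer. If $z,z'\in[-1,1]^N$ satisfy*
$$\Big|\sum_jC_m(z_j)-\sum_jC_m(z'_j)\Big|\le1\qquad(1\le m\le d),$$
*then $|\ln\operatorname{cap}A(z)-\ln\operatorname{cap}A(z')|\le34B$.*

*Proof.* Fix a positive vector $\lambda$ and expand
$$F(u)=\ln\sum_i\lambda_ie^{\mu_iu}=\sum_{m\ge0}c_mC_m(u).$$
It suffices to show that $|\sum_jF(z_j)-\sum_jF(z'_j)|\le34B$, and then take the infimum over $\lambda$.

On the real line $|F'|\le B$. Parseval's identity for the derivative of $F(\cos\varphi)$ gives $\sum m^2c_m^2\le B^2$. By Cauchy–Schwarz, $\sum_{m\ge1}|c_m|\le2B$.

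In the strip $|\operatorname{Im}u|\le1/B$, the real part of each term $\lambda_ie^{\mu_iu}$ is at least half its modulus. So $F$ is analytic there, and $|F'|\le2B$. The strip contains the ellipse with foci $\pm1$ whose semiaxes sum to $R=e^{1/(2B)}$, and inside this ellipse $|F-F(0)|\le4B$.

A function that is analytic and bounded by $b$ inside this ellipse has $m$th Chebyshev coefficient of modulus at most $2bR^{-m}$ [Tre13, Theorem 8.1]. Hence
$$\sum_{m>d}|c_m|\le16B^2e^{-d/(2B)}\le16B/N.$$
The terms with $m\le d$ contribute at most $2B$ to the difference. The others contribute at most $2N\cdot16B/N=32B$. □

## 4 The Summary confidence interval

Fix $k\ge1$ and $\delta\in(0,1)$. We have a sample $S$ of $s\ge2$ records and an independent pilot sample $S_0$ of $s_0$ records, where $1\le s_0\le s$. Set
$$r=2\sqrt{\frac{\ln(40s/\delta)}{s_0}},\quad B=576sr^2,\quad d=\lceil2B\ln(3s^2)\rceil,\quad M=(2s+1)^{d+2},\quad\gamma_0=\frac{\delta}{4M}.$$
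The interval is derived in three steps.

**1. Locating the contested items.** Let $u_i=\sqrt{w(S_0,i)}$, and let $t$ be the $k$th largest of these numbers. Put
$$I_+=\{i:u_i>t+6r\},\qquad I_-=\{i:u_i<t-6r\},$$
and let $I_0$ contain the remaining items. Let $k'=k-|I_+|$, so that $1\le k'\le|I_0|$.

**2. Summarizing the sample.** Let $x_i$ be the count of item $i$ in $S$, and let $X_+$ and $X_-$ be the total counts of $I_+$ and $I_-$. The *reduced sample* $D$ consists of $X_+$, $X_-$ and the multiset of counts on $I_0$.

We define the *summary* $\sigma$ as a function of $D$. If $|\sqrt{x_i/s}-t|>8r$ for some $i\in I_0$, put $\sigma=\bot$. Otherwise there are two cases.

- *Low case, $t\le16r$.* All counts on $I_0$ are at most $B$. Put $\sigma=D$.
- *High case, $t>16r$.* Every item of $I_0$ occurs in $S_0$, so $|I_0|\le s$. Also $B\le3s$. For $i\in I_0$, the number $z_i=(x_i/s-t^2)/(20rt)$ lies in $[-1,1]$. Let $\sigma$ consist of $X_+$, $X_-$ and the integers $\lfloor\sum_{i\in I_0}C_m(z_i)\rfloor$ for $1\le m\le d$.

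In either case $\sigma$ takes at most $M$ values other than $\bot$.

**3. Inverting the summary.** A *candidate* is a triple $c=(\alpha,\beta,y)$ of total weight 1. Here $\alpha$ and $\beta$ are nonnegative weights for $I_+$ and $I_-$, equal to zero for an empty set, and $y$ is a finitely supported nonnegative vector on $I_0$. We require two conditions:

- $|\sqrt{y_i}-t|\le7r$ for all $i\in I_0$.
- For some $\theta$ with $|\sqrt\theta-t|\le3r$, the $k'$ largest entries of $y$ are at least $\theta$ and the others are at most $\theta$.

The *value* of $c$ is $V(c)=\alpha+W_{k'}(y)$. A candidate determines a law $\Pr_c$ for $D$, and hence for $\sigma$. It is *$\gamma$-plausible* for a summary $v\ne\bot$ if $\Pr_c\{\sigma=v\}\ge\gamma$ and the totals recorded in $v$ satisfy
$$|\sqrt\alpha-\sqrt{X_+/s}|\le r,\qquad|\sqrt\beta-\sqrt{X_-/s}|\le r.\tag{2}$$

Let $J_\gamma$ be the smallest closed interval containing the values of all candidates that are $\gamma$-plausible for the observed summary. If there are none, or if $\sigma=\bot$, let $J_\gamma=[0,1]$. The *Summary interval* is $J=J_{\gamma_0}$.

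**Theorem 5.** *The Summary interval $J$ is a $(1-\delta)$-confidence interval. Moreover, there is an absolute constant $C$ with the following property. Let $J'$ be any symmetric $(1-\delta')$-confidence interval computed from $S$, where*
$$\ln(1/\delta')\ge C\,\frac{s}{s_0}\,\ln^2s\,\ln(s/\delta).$$
*Then for every distribution $p$,*
$$\Pr_p\{W_k(p)\in J\subseteq J'\}\ge1-\delta.$$

The theorem follows from three lemmas. Write $c_p=(p(I_+),p(I_-),p|_{I_0})$. Let $G$ be the event that $|\sqrt{p_i}-u_i|\le r$ for all $i$, that $\sigma\ne\bot$, and that $c_p$ is a $\gamma_0$-plausible candidate of value $W_k(p)$. For fixed $p$, this event is determined by $S_0$ and $\sigma$.

**Lemma 6.** *$\Pr_p\{G\}\ge1-\delta/2$.*

*Proof.* Apply Lemma 1 to the items in $S_0$, to the items in $S$, and, given $S_0$, to the sets $I_+$ and $I_-$ in $S$. Each of the four applications fails with probability at most $\delta/20$. Suppose that none fails.

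Let $\theta$ be the $k$th largest weight of $p$. Then $|\sqrt\theta-t|\le r$. Items of $I_+$ have $\sqrt{p_i}>t+5r$, items of $I_-$ have $\sqrt{p_i}<t-5r$, and items of $I_0$ have $|\sqrt{p_i}-t|\le7r$. So $c_p$ is a candidate of value $W_k(p)$. Also $\sigma\ne\bot$, and (2) holds.

Finally, given $S_0$, the summaries other than $\bot$ that have probability below $\gamma_0$ have total probability at most $M\gamma_0=\delta/4$. □

The next lemma says that the summary is nearly sufficient.

**Lemma 7.** *There is $K=\exp(O(B\ln s))$ such that the following holds for every pilot sample. If $v\ne\bot$ has positive probability under candidates $c$ and $c'$, then for every $\zeta$,*
$$\Pr_c\{D=\zeta\mid\sigma=v\}\le K\,\Pr_{c'}\{D=\zeta\mid\sigma=v\}.$$

*Proof.* In the low case $v$ determines $D$, so consider the high case. Whenever $I_0$ is finite,
$$\Pr_c\{D=\zeta\}=b(\zeta)\,\alpha^{X_+}\beta^{X_-}\operatorname{per}(y_i^{x_j})_{i,j\in I_0},\tag{3}$$
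where the combinatorial factor $b(\zeta)$ does not depend on $c$.

Put $\mu_i=20srt\ln(y_i/t^2)$. Since $|\sqrt{y_i}/t-1|\le7r/t<1/2$, we have $|\ln(y_i/t^2)|\le28r/t$, and hence $|\mu_i|\le B$. The identity
$$y_i^{x_j}=t^{2x_j}\,(y_i/t^2)^{st^2}\,e^{\mu_iz_j}$$
shows that (3) equals $b(\zeta)\operatorname{per}A(z)$ times a factor determined by $c$, $X_+$ and $X_-$.

Let $\zeta$ range over the reduced samples with summary $v$. By Lemmas 3 and 4, and since $B\ge\ln s$, the permanent $\operatorname{per}A(z)$ varies by a factor of at most $K_0=\exp(O(B\ln s))$. So under either candidate, the conditional law of $D$ is pointwise within a factor $K_0$ of the law proportional to $b$. Take $K=K_0^2$. □

**Lemma 8.** *For $0<\gamma\le\gamma_0$ and every symmetric $(1-\delta')$-confidence interval $J'$ computed from $S$,*
$$\Pr_p\{G\text{ and }J_\gamma\not\subseteq J'\}\le2K\delta'/\gamma.$$

*Proof.* Fix a pilot sample and a summary $v$ for which $G$ holds. This fixes $J_\gamma$. Let $c=(\alpha,\beta,y)$ be $\gamma$-plausible for $v$.

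We extend $c$ to a distribution $q$. On $I_0$ use $y$. Spread $\alpha$ over $I_+$ and $\beta$ over $I_-$ in proportion to $p$. If $p$ gives one of these sets no weight, put that set's share on any one of its items.

Both $c$ and $c_p$ satisfy (2), so $|\sqrt{q_i}-\sqrt{p_i}|\le2r$ outside $I_0$. Thus $\sqrt{q_i}>t+3r$ on $I_+$ and $\sqrt{q_i}<t-3r$ on $I_-$. The threshold condition on $c$ now gives $W_k(q)=V(c)$. Since $J'$ is valid for $q$, and $\Pr_q\{\sigma=v\}=\Pr_c\{\sigma=v\}\ge\gamma$,
$$\Pr_q\{V(c)\notin J'\mid\sigma=v\}\le\delta'/\gamma.$$

Given a reduced sample with summary $v$, the counts inside $I_+$ and $I_-$ have the same multinomial laws under $p$ and under $q$. The profile therefore has the same conditional law under both, and so does $J'$. Lemma 7 yields
$$\Pr_p\{V(c)\notin J'\mid\sigma=v\}\le K\delta'/\gamma.$$

Apply this to a sequence of plausible candidates whose values increase to $\max J_\gamma$. It follows that the event $\max J'<\max J_\gamma$ has conditional probability at most $K\delta'/\gamma$. The same argument applies to the lower endpoint. Now average over $S_0$ and $v$. □

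*Proof of Theorem 5.* On $G$ we have $W_k(p)\in J$, so Lemma 6 gives the first claim. By Lemmas 6 and 8, the second claim holds when $\delta'\le\delta^2/(16KM)$. This follows from the hypothesis, because $\ln(KM)=O(B\ln^2s)$ and $B=O((s/s_0)\ln(s/\delta))$. □

The failure events in Lemma 6 depend on $k$ only through $t$, which takes at most $s+1$ values. Using $\delta/(s+1)$ in place of $\delta$ therefore gives intervals that cover $W_k(p)$ for all $k$ simultaneously.

### 4.1 Computing the Summary confidence interval

The definition of $J$ ranges over all candidates. We replace this search by convex programs, in which the number of items of each weight may be fractional.

**Theorem 9.** *Let $\xi\in(0,1)$ and $n=\lceil32s^2k/(\xi\delta)\rceil$. A $(1-\delta)$-confidence interval $\tilde J$ can be computed from $S_0$ and $S$ by solving $O((s/\xi)\ln n)$ convex programs, each with $O((s^2/\xi)\ln n)$ variables. For an absolute constant $C$, every $p$, and every symmetric $(1-\delta')$-confidence interval $J'$ computed from $S$ with $\ln(1/\delta')\ge C(s/s_0)\ln^3n$,*
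$$\Pr_p\{W_k(p)\in\tilde J\subseteq J'+[-\xi,\xi]\}\ge1-\delta.$$

*Proof.* **Reduction to $n$ items.** Merge the items lighter than $2/n$ into groups of weight at most $4/n$, all but one of weight at least $2/n$. At most $n$ items remain, and we name them within $\{1,\dots,n\}$. Then mix in the uniform distribution on this set with weight $1/n$.

These steps change $W_k$ by at most $5k/n\le\xi/2$. The old and new samples can be coupled to agree up to renaming, except with probability $8s^2/n\le\delta/4$. Both $J'$ and the procedure below are symmetric. At these costs we may therefore assume that the items are $1,\dots,n$ and that all weights are at least $n^{-2}$. Lemmas 6–8 hold unchanged for this set of items.

**The programs.** Suppose that the summary is $v\ne\bot$. Let $\phi_m$ be the number of items of $I_0$ with count $m$. Cover the interval between
$$y_-=\max\{n^{-2},(t-7r)_+^2\}\quad\text{and}\quad y_+=\min\{1,(t+7r)^2\}$$
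by a geometric grid that includes both endpoints, has ratio at most $1+\xi/s$, and has $O((s/\xi)\ln n)$ points.

The variables are $\alpha$, $\beta$, and a table $Z_{am}\ge0$ with one row for each grid weight $a$ and with column sums $\phi_m$. Write $n_a=\sum_mZ_{am}$. For each grid point $\theta$ with $|\sqrt\theta-t|\le3r$ we impose (2), zero weight on an empty $I_+$ or $I_-$, and
$$\alpha+\beta+\sum_an_aa=1,\qquad\sum_{a>\theta}n_a\le k'\le\sum_{a\ge\theta}n_a.$$
These constraints define a polytope. On it we consider the linear *value* and the concave *score*
$$V=\alpha+k'\theta+\sum_an_a(a-\theta)_+,$$
$$\Psi=X_+\ln\alpha+X_-\ln\beta+\sum_{a,m}Z_{am}\,m\ln a+\sum_{a,m}Z_{am}\ln\frac{n_a}{Z_{am}},$$
with $0\ln0=0$. The last sum is a weighted sum of row entropies. It is unchanged when a row is split proportionally, and it does not decrease when rows are merged.

Let $\Psi^*$ be the largest score over all the polytopes. Compute the least and the greatest value subject to $\Psi\ge\Psi^*-\tau$, where $\tau$ is specified below. Widen this range by $\xi$ on each side to obtain $\tilde J$. If $\sigma=\bot$, or if no feasible point has finite score, output $[0,1]$. For the analysis, assume $G$.

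**Scores approximate likelihoods.** Consider a candidate $c$ whose weights $y_i$ lie in $[y_-,y_+]$. Let $\psi(c)$ be the largest score of a table with column sums $\phi_m$ that has, for each $i\in I_0$, one row of weight $y_i$ and sum 1.

Group equal columns in (1). This shows that $\psi(c)$ equals $X_+\ln\alpha+X_-\ln\beta+\ln\operatorname{cap}(y_i^{x_j})$, up to a term that does not depend on $c$. We compare this capacity with the permanent in (3). In the high case we use Lemma 3. In the low case we use Lemma 2, since the matrix has at most $B+1$ distinct columns. Together with Lemma 7 this gives, whenever $\psi(c)$ is finite,
$$\Big|\psi(c)-\psi(c_p)-\ln\frac{\Pr_c\{\sigma=v\}}{\Pr_{c_p}\{\sigma=v\}}\Big|\le\tau_0,\tag{4}$$
where $\tau_0$ is a sufficiently large absolute constant times $B\ln n$.

**From $c_p$ to a feasible point.** Take an optimal table for $c_p$. Split each row proportionally between the two neighboring grid weights so that its mean weight is preserved, and merge rows of equal weight. Every weight moves by a factor of at most $1+\xi/s$. Hence the score is at least $\psi(c_p)-1$.

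Let $\theta$ be the largest grid point with $\sum_{a\ge\theta}n_a\ge k'$. It is within the same factor of the $k$th largest weight of $p$, so $|\sqrt\theta-t|\le r+\xi/s\le3r$. The resulting point is feasible, and its value is within $\xi/s\le\xi/2$ of $W_k(p)$.

**From a feasible point to a candidate.** Lay the rows end to end in decreasing order of weight, giving row $a$ length $n_a$, and cut them into blocks of length 1. Let $\omega_{ia}$ be the length of row $a$ inside block $i$. Merge block $i$ into one row of weight $y_i=\sum_a\omega_{ia}a$. This preserves the total weight and the separation at $\theta$, and it gives a candidate $c$ of exactly the same value.

The entropy term does not decrease. Let $\bar m_a$ be the mean count in row $a$. It lies between the least and greatest counts $x_{\min}$ and $x_{\max}$ on $I_0$. The term $\sum Z_{am}\,m\ln a$ changes by
$$x_{\min}\sum_{i,a}\omega_{ia}\ln\frac{y_i}{a}+\sum_{i,a}\omega_{ia}(\bar m_a-x_{\min})\ln\frac{y_i}{a}.$$
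The first sum is nonnegative by concavity of the logarithm. The ranges of $\ln a$ in different blocks have disjoint interiors, so the second sum is at least $-(x_{\max}-x_{\min})\ln(y_+/y_-)$. This loss is at most $2B\ln n$ in the low case, and at most $40srt\cdot56r/t\le4B$ in the high case. Thus $\psi(c)\ge\Psi-\tau_0$.

**Conclusion.** The two conversions and (4) give
$$\psi(c_p)-1\le\Psi^*\le\psi(c_p)+2\tau_0+\ln(1/\gamma_0).$$
Set $\tau=2\tau_0+\ln(1/\gamma_0)+1$. The point obtained from $c_p$ then has score at least $\Psi^*-\tau$, so $\tilde J$ covers the original top-k weight.

Conversely, by (4), every point with score at least $\Psi^*-\tau$ yields an $e^{-2\tau}$-plausible candidate of the same value. So $\tilde J\subseteq J_\gamma+[-\xi,\xi]$ for $\gamma=e^{-2\tau}$. Since $\tau=O((s/s_0)\ln^3n)$, the bound of Lemma 8 is at most $\delta/4$. The three failure probabilities sum to at most $\delta$. □

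### 4.2 Asymptotics of the Summary interval

We now compare with methods run at an ordinary confidence level. Let $s^*(p,\epsilon)$ be the least positive sample size for which some symmetric $0.9$-confidence interval has, under $p$, length at most $\epsilon$ with probability at least $0.9$. That interval may be designed for this particular $p$ and $\epsilon$. Take $s_0=s$ and write $\Lambda=\ln^2s\,\ln(s/\delta)$.

**Corollary 10.** *There is an absolute constant $C'$ such that, for every $p$ and $\epsilon$ with $s\ge C'\Lambda\,s^*(p,\epsilon)$, the Summary interval has length at most $\epsilon$ with probability at least $1-2\delta$.*

*Proof.* Run the interval that defines $s^*$ on $b=\lfloor s/s^*\rfloor$ disjoint parts of $S$. Let $J'$ be the convex hull of the points covered by more than $2b/3$ of the results, or $\{0\}$ if there are no such points. It is symmetric, and by Hoeffding's inequality its error probability is at most $e^{-b/10}$.

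Under $p$, more than $2b/3$ of the results have length at most $\epsilon$, again except with probability $e^{-b/10}$. Any two points that are each covered more than $2b/3$ times then lie in a common short interval. So $J'$ has length at most $\epsilon$. Apply Theorem 5. □

The uniform distribution belongs to the worst-case family of [CGK08]. On it the improvement is polynomial in $k$.

**Corollary 11.** *Let $p$ be uniform on $2k$ items. If $s\ge C''\Lambda\,k\ln(2k)$ for a suitable absolute constant $C''$, then the Summary interval has length $O(k^{1/4}\sqrt{\Lambda/s})$ with probability at least $1-2\delta$. In contrast, with any $m\ge k$ records, the upper endpoint used in [CGK08] exceeds $W_k(p)$ by at least $\frac18\sqrt{k/m}$ with probability at least $1-e^{-k/32}$.*

*Proof.* Equality to a known distribution on $N$ symbols can be tested against total variation distance $\epsilon/2$, with error probability $0.05$, from $O(\sqrt N/\epsilon^2)$ records [VV17].

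Consider the following method. Collect the distinct items among $O(k\ln(2k))$ records, and number them by first appearance. If there are exactly $2k$, use fresh records to test whether the distribution is uniform on them, treating all other items as one symbol. If the test is run and accepts, output $[(1-\epsilon)/2,(1+\epsilon)/2]$. Otherwise output $[0,1]$.

This method is symmetric. It is valid because $W_k$ is 1-Lipschitz in total variation. Hence $s^*(p,\epsilon)=O(k\ln(2k)+\sqrt k/\epsilon^2)$, and Corollary 10 gives the first claim.

For the second claim, pair up the items and let $Y_j$ be the difference of the counts in pair $j$. Choosing the more frequent item of each pair shows that $\hat f\ge\frac12+\frac1{2m}\sum_j|Y_j|$. We have $EY_j^2=m/k$ and $EY_j^4\le4(m/k)^2$, so Hölder's inequality gives $E|Y_j|\ge\frac12\sqrt{m/k}$. Thus $E\hat f\ge\frac12+\frac14\sqrt{k/m}$. One record changes $\hat f$ by at most $1/m$, and the bounded differences inequality completes the proof. □

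## 5 Bounding the weight of the top-k set

A lower bound on $W_k(p)$ need not bound the true weight $p(T_k(S))$ of the reported set. Conjecture 11 of [CGK08] asserts that the Naive bound does. Call $p(T_k(S))<L_k(\hat f,s,\delta)$ a *failure*.

**Theorem 12.** *(a) For every $k\ge2$ and $\kappa>0$ there are $s$, $\delta$ and $p$ for which the failure probability exceeds $\kappa\delta$, however ties are broken.*

*(b) If ties are broken by a fixed order of the items, then for every fixed $\delta\in(0,1)$ the failure probability can be arbitrarily close to 1.*

*Proof.* (a) Fix an integer $m>2^k\kappa$. Put $x=1/(2m)$ and $\pi_s=\binom s{k-1}x^{s-k+1}$. We claim that, uniformly over $q$ with $W_k(q)\le x$,
$$\Pr_q\{\hat f=1\}\le(1+o(1))\pi_s\qquad(s\to\infty).$$
The event $\hat f=1$ says that the set $A$ of observed items has at most $k$ elements. Let item 1 be the heaviest item of $q$. There are three cases.

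- *$A$ contains item 1.* Mark the first appearances of the other items. Each unmarked record falls in a set of weight at most $x$ that is determined by the earlier records. The probability is at most $\sum_{j<k}\binom sjx^{s-j}=(1+o(1))\pi_s$.
- *All items of $A$ are heavier than $x/(4k)$.* There are at most $2^{4k/x}$ such sets, so the probability is at most $2^{4k/x}x^s=o(\pi_s)$.
- *Neither holds.* Then $q(A)\le x'=x-x/(4k)$. This is clear if $q_1\le x/(2k)$. Otherwise it follows by exchanging the lightest item of $A$ for item 1. Marking all first appearances bounds the probability by $\sum_{j\le k}\binom sj(x')^{s-j}=o(\pi_s)$.

Fix a large $s$ and let $\delta=2\pi_s$. The claim gives $L_k(1,s,\delta)\ge x$.

Let $p$ have $m$ heavy items of weight $a<x$. Spread the remaining weight over light items of equal weight $b$, where $a+(k-1)b<x$. A sample made of $s-k+1$ copies of one heavy item and $k-1$ distinct light items is a failure. As $a\to x$ and $b\to0$, the probability of such a sample tends to $m2^{1-k}\pi_s>\kappa\delta$.

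(b) Let $s=4k$, and let $R$ be $s$ minus the number of distinct items observed. Then $s\hat f\le k+R$. Suppose that $W_k(q)=x$. Counting the records in the top-k set and the colliding pairs outside it gives
$$E_qR\le sx+\binom s2\frac xk\le3sx.$$
By Markov's inequality, $L_k((k+j)/s,s,\delta)\ge\delta j/(3s)$ for $j\ge1$.

Let $p$ spread half its weight evenly over $\lceil3s/\delta\rceil$ items. Let it spread the other half evenly over $s^3$ light items, which are preferred in ties. Here $E_pR\le k/3$, and one record changes $R$ by at most 1. So as $k\to\infty$, with probability tending to 1, we have $1\le R\le k$ and at least $k$ distinct light items are observed.

In that case $T_k(S)$ consists of the repeated items, of which there are at most $R$, and light items. Therefore $s\hat f=k+R$, and for large $s$,
$$p(T_k(S))\le\frac{R\delta}{6s}+\frac k{2s^3}<\frac{R\delta}{3s}\le L_k(\hat f,s,\delta).\qquad\square$$

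Cross validation behaves better. Split $S$ into halves $S_1$ and $S_2$, and put $f_1=w(S_2,T_k(S_1))$ and $f_2=w(S_1,T_k(S_2))$. Conjecture 13 of [CGK08] asserts that $L((f_1+f_2)/2,s/2,\delta)$ is a $(1-\delta)$-confidence lower bound on $p(T_k(S))$. A fractional count may be rounded either way below. The proof uses the exchange argument of ranking and selection theory [BG52, Eat67].

**Theorem 13.** *Break ties uniformly at random. Then $L(f_1,s/2,\delta)$ is a $(1-\delta)$-confidence lower bound on $p(T_k(S))$, and $L((f_1+f_2)/2,s/2,\delta)$ is a $(1-2\delta)$-confidence lower bound on it.*

*Proof.* Let $A=T_k(S_1)$, $T=T_k(S)$ and $\ell=L(f_1,s/2,\delta)$. The halves are independent, so $\Pr\{p(A)<\ell\}\le\delta$.

Partition the positions of $S$ into blocks that hold equal items. Condition on this partition, and on the blocks selected by $A$ and by $T$. This fixes $\ell$. An assignment $\iota$ of distinct items to the blocks has conditional probability proportional to $\prod_bp_{\iota(b)}^{|b|}$.

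If there is a block $b'\in A\setminus T$, then there is also a block $b\in T\setminus A$, and $|b|\ge|b'|$. Let $A'$ be $A$ with $b'$ replaced by $b$. Pair each assignment with the one that swaps the items of $b$ and $b'$. Within a pair the weights of $A$ and $A'$ are exchanged, and the assignment in which $A'$ is heavier is at least as likely as the other. Hence $\Pr\{p(A')<\ell\}\le\Pr\{p(A)<\ell\}$ conditionally.

Repeating the exchange until $A\subseteq T$ proves the first claim. The second follows from a union bound, since the 2-fold bound is at most the larger of the two split-sample bounds. □

## 6 Conclusion and future directions

After a pilot sample, polylogarithmically many integers retain nearly all that a symmetric method can learn about the top-k weight. Inverting them gives one interval that competes with every symmetric method on every distribution.

Our constants are large, and we make no claim of an empirical gain at the sample sizes tested in [CGK08]. We do not know whether the pilot sample can be dispensed with, or how small the gap between $\delta$ and $\delta'$ in Theorem 5 can be made. It also remains open whether the factor 2 in Theorem 13 can be removed for small $\delta$.

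## References

[ACSS21] N. Anari, M. Charikar, K. Shiragur, and A. Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. In *COLT*, 2021.

[ADOS17] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. In *ICML*, 2017.

[AK26] A. Adibi and P. Krysta. Tight sample bounds for Rényi and min-entropy estimation. arXiv:2607.16966, 2026.

[BG52] R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Ann. Math. Statist.*, 23, 1952.

[BL23] J. Blocki and P. Liu. Towards a rigorous statistical analysis of empirical password datasets. In *IEEE Symposium on Security and Privacy*, 2023.

[CGK08] E. Cohen, N. Grossaug, and H. Kaplan. Processing top-k queries from samples. Full version, May 2008. Extended abstract in *CoNEXT*, 2006.

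[CSS19a] M. Charikar, K. Shiragur, and A. Sidford. Efficient profile maximum likelihood for universal symmetric property estimation. In *STOC*, 2019.

[CSS19b] M. Charikar, K. Shiragur, and A. Sidford. A general framework for symmetric property estimation. In *NeurIPS*, 2019.

[Eat67] M. L. Eaton. Some optimum properties of ranking procedures. *Ann. Math. Statist.*, 38, 1967.

[Ego81] G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Adv. Math.*, 42, 1981.

[Fal81] D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes*, 29, 1981.

[FH25] R. Ferreira Pinto Jr. and N. Harms. Testing support size more efficiently than learning histograms. In *STOC*, 2025.

[HJW18] Y. Han, J. Jiao, and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *COLT*, 2018.

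[HN24] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

[HO19] Y. Hao and A. Orlitsky. Unified sample-optimal property estimation in near-linear time. In *NeurIPS*, 2019.

[HS21] Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. In *SODA*, 2021.

[Sin64] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 35, 1964.

[Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[VV11] G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

[VV17] G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.*, 46, 2017.

[Wan26] Q. Wang. Optimal min-entropy estimation with high probability. arXiv:2611.23116, 2026.
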